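# Randomized Distribution Features of Subpolynomial Length for the Earth Mover's Distance in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized distribution feature represents a set of local features by the average of a random vector-valued function. Such averages are known to approximate the maximum mean discrepancy to any additive accuracy. For the earth mover's distance (EMD) on a grid of side $\Delta$, the known guarantees are much weaker. Even in the plane, polylogarithmic length gives an approximation factor $O(\log\Delta)$, and the known constant-factor constructions have length polynomial in $\Delta$.

This paper proves that, for every fixed dimension and every fixed $\varepsilon>0$, a feature of length $\exp((\log\Delta)^{3/4+o(1)})=\Delta^{o(1)}$ determines the EMD within a factor $1\pm\varepsilon$. The feature is linear in the distribution and is drawn without seeing the data. The guarantee holds with probability $0.9$ for each pair of distributions and uses a nonlinear decoder. The main tool is a multiscale coordinate system for Kantorovich potentials, in which a feedback term makes different scales cancel like martingale increments under an arbitrary reference measure. The result concerns the length of the feature, and no running-time bound is claimed.

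## 1 Introduction

An image is often described by a set of local features, regarded as a distribution. Shan and Zhang [20] distinguish two ways of comparing such sets. A histogram-based model stores one vector per image but loses information. A metric-based model compares the distributions directly but must keep the sets. Their randomized distribution feature (RDF), an average of random Fourier features, combines the two when the metric is the maximum mean discrepancy.

That metric is by definition a Hilbert distance between averages. It is natural to ask whether averaging also works for a metric defined by an optimization problem. The standard example in computer vision is the earth mover's distance [19]. Multiresolution histograms approximate it only within a logarithmic factor [6, 14], and the same loss is forced on every embedding into $L_1$ [9, 10].

We show that in fixed dimension this loss comes from comparing the averages by such a norm. With a different decoder, a short average determines the EMD almost exactly.

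The contributions are as follows:

- For distributions on $\{1,\dots,\Delta\}^d$ with $d$ and $\varepsilon$ fixed, we construct an RDF of length $\Delta^{o(1)}$ that gives a $(1\pm\varepsilon)$-approximation of the EMD (Theorem 1). To our knowledge, no constant factor was known at subpolynomial length, even for $d=2$.
- We introduce feedback coordinates for potentials. In them, $L$ scales with bounded coefficients produce a gradient of size about $\sqrt L$ rather than $L$, outside a set of small reference measure (Theorem 2).
- We deduce that about $\sqrt{\log\Delta}/\varepsilon$ rounds of local sampling estimate the EMD (Theorem 3). This is few enough for one linear feature to contain all the samples.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the construction and states the theorems. Section 5 lists applications, and Section 6 concludes. The proofs are in the Appendix.

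## 2 Related works

Charikar [6] and Indyk and Thaper [14] embed the EMD into $\ell_1$ with distortion $O(\log\Delta)$ in fixed dimension. The pyramid match kernel [11] uses similar histograms. The embedding gives linear sketches of polylogarithmic length with the same factor [12]. Naor and Schechtman [17] proved that the distortion must be unbounded, and the logarithmic bound is now known to be sharp [9, 10]. Sketches of constant size cannot give a constant factor either [4].

The closest earlier result is that of Andoni, Do Ba, Indyk and Woodruff [2]; see also [22]. In the plane they obtain a factor $O(1/\eta)$ with length about $\Delta^\eta$, so the factor diverges when the length is subpolynomial. Andoni, Nikolov, Onak and Yaroslavtsev [5] obtain a factor $1+\varepsilon$ in subpolynomial space, but their algorithm sorts and rereads the combined input. It does not summarize the two sets separately.

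Several of our tools are borrowed:

- Lipschitz truncation [1] and hierarchical finite elements [23] are classical. Multiscale preconditioning of the EMD appears in [16].
- The optimization scheme and the form of its regularizer are Sherman's [21], in the presentation of Jambulapati, Sidford and Tian [15].
- Simulating a few parallel rounds by local sampling follows Parnas and Ron [18]. A similar recursion is used for multistage stochastic programs [24].
- The feature uses Cauchy projections [13], hashing [8] and precision sampling [3]. A nested form of precision sampling appears in [7].

The new parts are the feedback coordinates and their use to bring the number of rounds well below the number of scales.

## 3 Preliminary

The main notation is collected in Table 1.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $x=P-Q$, $W$ | Difference of the two distributions, and their EMD |
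| $L$, $k$, $\delta=2^{-k}$ | Number of scales, delay of the feedback, working precision |
| $\sigma$, $z$ | A cell of the tree, a leaf |
| $h_v$, $S_v$ | A hat function and its support |
| $f$, $\mu$ | A flow for $x$, and a measure dominating it |
| $p$, $\mathbb E$ | Reference probability on the leaves, and its expectation |

### 3.1 Earth mover's distance and distribution features

Let $P,Q$ be probability distributions on $\mathcal X=\{1,\dots,\Delta\}^d$. Their EMD is the least expected Euclidean distance under a coupling. By Kantorovich duality,

$$W=W(P,Q)=\max\{\langle x,\xi\rangle:\ \xi\text{ is 1-Lipschitz}\},\qquad \langle x,\xi\rangle=\sum_u x_u\xi(u).$$

An *RDF of length $t$* is given by a random map $\phi:\mathcal X\to\mathbb R^t$, independent of the data, through

$$\Phi(P)=\sum_uP(u)\phi(u).$$

A *decoder* is a function of $\Phi(P)-\Phi(Q)$ and of the shared random choices.

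### 3.2 Conventions

Throughout the construction, $\Delta$ is large and $\varepsilon$ is small in terms of $d$. Put

$$L=\lceil2\log_2\Delta\rceil,\qquad k=\lceil K\log_2L\rceil,\qquad\delta=2^{-k},$$

and assume $\varepsilon\ge L^{-1/3}$. The large constant $K=K(d)$ is fixed last. The letter $C$ denotes constants that depend only on $d$, while $O(\cdot)$ may also depend on $K$. A quantity is *negligible* if its absolute value is at most $L^C\delta^{1/2}$ for large $\Delta$.

We dilate the grid by $\varepsilon^{-2}$. It then lies in the ball $B(0,R_0)$ with $R_0=\sqrt d\,\Delta/\varepsilon^2$, and $\|x\|_1\le2\varepsilon^2W$. We assume $x\ne0$, since the decoder can return $0$ on the zero vector.

### 3.3 A random tree of simplices

For $0\le j\le L$, cut $\mathbb R^d$ by the hyperplanes on which a coordinate, or a difference of two coordinates, belongs to $2^{L-j}\mathbb Z$. Translate all levels by one uniform random vector in $[0,2^L)^d$. The resulting simplices are the *cells of level $j$*. Each splits into $2^d$ cells of the next level.

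The *root* is the level-0 cell containing the origin. Its descendants form a tree with at most $e^{CL}$ cells. The *leaves* are its cells of level $L$.

For a vertex $v$ of level $j$, the *hat* $h_v$ is affine on level-$j$ cells, equals $2^{L-j}$ at $v$, and vanishes at the other level-$j$ vertices. The index $v$ includes the level. We have $|\nabla h_v|\le C$. Colour the vertices of each level by the parities of their lattice coordinates. There are $2^d$ colours, and hats of the same level and colour have supports $S_v$ with disjoint interiors.

A hat of level $j>k$ is *admissible* if $S_v$ lies in a single tree cell $\sigma_v$ of level $j-k$. Write $v\sim z$ if $v$ is admissible and the leaf $z$ lies in $S_v$. Each leaf has at most $d+1$ such hats per level. For a vector $y$ indexed by admissible hats, put

$$\|y\|_z^2=\sum_{v\sim z}y_v^2 .$$

A leaf is *regular* if every hat of level greater than $k$ whose support contains it is admissible.

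## 4 Randomized Distribution Feature for the EMD

**Theorem 1** *For every $d$ there is a constant $C_d$ with the following property. If $(\log\Delta)^{-1/4}\le\varepsilon\le1/2$, there is an RDF on $\{1,\dots,\Delta\}^d$ of length*

$$t\le\exp\!\Big(C_d\,\varepsilon^{-1/2}(\log\Delta)^{3/4}(\log\log\Delta)^{5/2}\Big)$$

*and a decoder whose output $\widehat W$ satisfies, for each pair $P,Q$,*

$$\Pr\big[\,|\widehat W-W(P,Q)|\le\varepsilon W(P,Q)\,\big]\ge0.9 .$$

The length is $\Delta^{o(1)}$ throughout this range of $\varepsilon$, so the approximation factor can even tend to $1$. The next four subsections build the decoder and the feature.

### 4.1 Reference measure

Fix a smooth probability density $\rho$ supported in $B(0,R_0)$ with $\|\nabla\rho\|_1\le C/R_0$. The Bogovskii-type field

$$F_u(\zeta)=\int_0^1\tau^{-d}\,\frac{\zeta-u}{\tau}\,\rho\Big(u+\frac{\zeta-u}{\tau}\Big)\,d\tau$$

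carries a unit mass from $u$ to $\rho$ along straight segments. Put $f=-\sum_ux_uF_u$ and $f[z]=\int_zf$. Let $|f|_1$ be the pointwise $\ell_1$ norm, and let $\kappa_j$ be the uniform density on $B(0,2^{j+1}\sqrt d)$. Define $\mu$ to be the measure with density

$$C_1\varepsilon^{-d-1}\Big(|f|_1+\sum_{j=0}^L|f|_1*\kappa_j\Big),\tag{1}$$

where $C_1=C_1(d)$ is large. It does not depend on the random shift.

Call the shift *favourable* if $B(0,3R_0)$ lies in the interior of one level-$k$ cell and the irregular leaves have total measure at most $L^2\delta\,\mu(\mathbb R^d)$.

**Lemma 1** *The shift is favourable with probability $1-o(1)$. For a favourable shift the following hold.*

*(a) $\int f\cdot\nabla\xi=\langle x,\xi\rangle$ for all Lipschitz $\xi$, and $W\le\mu(\mathrm{root})\le\mu(\mathbb R^d)\le L^CW$.*

*(b) If $\xi$ is continuous, affine on leaves and zero outside the root, then*

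$$\langle x,\xi\rangle\le(1+C\varepsilon)W+\tfrac12\int(|\nabla\xi|-1)_+\,d\mu .\tag{2}$$

Thus the Lipschitz constraint only has to be enforced on average with respect to $\mu$.

From now on the shift is assumed favourable. A *model* of $x$ consists of a number $Z$, a probability $p$ on the leaves, and vectors $g(z)\in\mathbb R^d$ such that

$$W\le Z\le L^CW,\qquad\mu(z)\le Zp(z),\qquad\Big|g(z)-\frac{f[z]}{Zp(z)}\Big|\le C\delta,\tag{3}$$

and $p(\sigma'\mid\sigma)\ge L^{-2}$ whenever $\sigma'$ is a child of $\sigma$. Since $|f[z]|\le\mu(z)$, we have $|g|\le2$. By the choice of $K$, each negligible quantity below, multiplied by $Z$, is at most $\varepsilon W$.

### 4.2 Feedback coordinates

The gradient of a hat has mean zero under Lebesgue measure. Under $p$ it has a mean

$$m_v=\mathbb E[\nabla h_v\mid S_v],$$

and these means can add up over all $L$ scales. We counteract this by letting each coefficient react to the gradient already built at coarser scales.

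Put $\gamma=1/(C_2k^2)$ with $C_2=C_2(d)$ large, and put $A=4/\sqrt\gamma$. Given $y$, set $a_j=0$ for $j\le k$. For $j>k$ and admissible $v$ of level $j$, define

$$c_v=y_v-\gamma\,a_{j-k}(\sigma_v)\cdot m_v,\qquad a_j=a_{j-1}+\sum_{v\text{ of level }j}c_v\nabla h_v .\tag{4}$$

This is well defined because $a_j$ is constant on level-$j$ cells. The potential $\xi_y=\sum_vc_vh_v$ has gradient $Gy:=a_L$.

If $v\sim z$, then $a_{j-k}(\sigma_v)=a_{j-k}(z)$. Hence

$$Gy(z)=\sum_{v\sim z}G_v(z)\,y_v,$$

where the vectors $G_v(z)$ depend on $p$ only through the $m_{v'}$ with $v'\sim z$.

**Theorem 2** *Let $p$ be any probability of full support on the leaves. For every $y$,*

$$\mathbb E|Gy|^2\le\gamma^{-1}\,\mathbb E\|y\|_z^2 .\tag{5}$$

*If $\|y\|_z\le L$ for all $z$, then outside a set of leaves of $p$-measure at most $L\delta$, which may depend on $y$,*

$$|Gy(z)|\le A\|y\|_z+\delta .\tag{6}$$

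Here $A=O(\log L)$. Without feedback, the Cauchy–Schwarz inequality gives only $C\sqrt L$ in place of $A$.

### 4.3 Estimating the distance in few rounds

Call a leaf *good* if it is regular and $|G_v(z)|\le A+1$ for all $v\sim z$. Let $\bar G$ equal $G$ on good leaves and $0$ on the others. Fix a set $\Theta$ of at most $L^C$ unit vectors with $\max_{\theta\in\Theta}\theta\cdot a\ge(1-\varepsilon)|a|$ for all $a\in\mathbb R^d$. Define

$$V(y)=\mathbb E\Big[g\cdot\bar Gy-\sum_{\theta\in\Theta}(\theta\cdot\bar Gy-1-\varepsilon)_+\Big].$$

**Lemma 2** *There is $R=R(d)\ge1$ such that every model satisfies the following.*

*(a) $ZV(y)\le(1+C\varepsilon)W$ whenever $\|y\|_\infty\le R$.*

*(b) Some $y^*$ with $\|y^*\|_\infty\le R$ has $|\bar Gy^*|\le1$ everywhere and $Z\,\mathbb E[g\cdot\bar Gy^*]\ge(1-C\varepsilon)W$.*

We maximize $V$ by an algorithm that stores numbers at the admissible hats. In a *sampling round*, each cell $\sigma$ receives $N$ independent leaves drawn from $p(\cdot\mid\sigma)$, independently of earlier rounds. Draws for different cells may be dependent.

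A hat $v$ of level $j$ then stores a new number. This number may depend only on the masses of the level-$j$ cells in $S_v$ and on the local data of the leaves drawn for those cells. The *local data* of $z$ are $g(z)$ and, for $v'\sim z$, the vector $\bar G_{v'}(z)$ and the numbers previously stored at $v'$. In the last round, the output is computed from $Z$ and the local data of the leaves drawn for the root.

**Theorem 3** *For every model, $D=O(\varepsilon^{-1}\sqrt L\log^3L)$ sampling rounds with $N=L^{O(1)}$ produce a number in $(1\pm C\varepsilon)W$ with probability $1-o(1)$.*

### 4.4 The feature

**Measurements.** By (1), $\mu(\sigma)=\int|f|_1H_\sigma$ for a function $H_\sigma\ge0$ that does not depend on $x$. Integrate the components of $fH_\sigma$ against independent Cauchy random measures and add the results. This gives a random linear functional of $x$, distributed as $\mu(\sigma)$ times a standard Cauchy variable [13]. Let $J_\sigma(x)$ consist of $L^4$ independent such functionals, together with $f[\sigma]$ if $\sigma$ is a leaf.

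**Weights.** Put $\ell=\lceil\sqrt{L/D}\,\rceil$, so that $\ell\ge k$ for large $\Delta$. A cell is a *checkpoint* if its level is a multiple of $\ell$ or equals $L$. For each checkpoint $\sigma$ other than the root, and each *label* $\iota\in[D]\times[N]$, draw an independent standard exponential variable $E_{\sigma,\iota}$. Put

$$\omega(\sigma)=1+\sum_\iota\min\{L^2/E_{\sigma,\iota},\,L^{2\ell}\}.$$

For any cell $\sigma$, let $s(\sigma)$ be the product of $\omega$ over the non-root checkpoints containing $\sigma$.

**Hashing.** Let $\Lambda=L^{C_3(D\ell+L/\ell)}$, with $C_3=C_3(d,K)$ large. Assign each coordinate of the vector $(s(\sigma)J_\sigma(x))_\sigma$ independently to one of $\lceil\Lambda^4\rceil$ uniformly random buckets, and record the bucket sums. Repeat this $L^2$ times.

All three steps are linear in $x$ and make sense for any signed measure on the grid. Let $\phi(u)$ be the result for the point mass at $u$. Then $\Phi(P)-\Phi(Q)$ is the result for $x=P-Q$.

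### 4.5 Summary of the construction

The measurements define a model of $x$. The weights make a random part of the model recoverable from the buckets. Sampling down the tree costs a factor $L^{O(1)}$ in length for each of about $L/\ell$ checkpoints. Starting a new sample from the middle of a path costs a factor $L^{O(\ell)}$, and such restarts are nested at most $D$ deep. Therefore

$$\log t=O\big((D\ell+L/\ell)\log L\big)=O(\sqrt{DL}\,\log L).\tag{7}$$

An algorithm that used one round per scale would give no saving. Theorem 2 is what permits $D\approx\sqrt L$.

## 5 Application

The bounds are asymptotic and we report no experiments. In the following consequences $d$ and $\varepsilon$ are fixed.

**Classification.** Given $M$ distributions on the grid, concatenate $O(\log M)$ independent features and take the median of the estimates. With probability $0.9$, all pairwise distances are then correct within $1\pm\varepsilon$. An approximate nearest-neighbour classifier for the EMD can therefore store $\Delta^{o(1)}\log M$ numbers per image, however many local features the image has.

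**Continuous features.** For distributions on $[0,1]^d$, rounding to a grid of side $\Delta$ adds an error of at most $2\sqrt d/\Delta$.

**Bits and streams.** For sets of at most $n$ points, $O(\log(n\Delta))$ bits per coordinate suffice, as shown at the end of Proof 5. The sum of $\phi$ over a set can be updated under insertions and deletions. This gives a one-pass $(1\pm\varepsilon)$-approximation with $\Delta^{o(1)}\log n$ bits of state, not counting the shared random choices.

## 6 Conclusion and Discussion

In fixed dimension, an averaged random feature of subpolynomial length determines the earth mover's distance to any fixed relative accuracy. The aim of [20], a vector representation with the accuracy of the metric-based model, can thus be met for a metric that is far from Hilbertian.

We do not claim that the exponent $3/4$ is optimal. The constants grow quickly with $d$, so the theorem gives nothing practical for high-dimensional descriptors. Improving the exponent and finding an efficient implementation are natural next steps.

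## APPENDIX

**Proof 1 (to Lemma 1)** The ball $B(0,3R_0)$ meets a level-$k$ hyperplane with probability at most $CR_02^{k-L}=o(1)$. A point in an irregular leaf is, for some $j>k$, within $C2^{L-j}$ of a hyperplane of level $j-k$. For a fixed point this has probability at most $CL\delta$. Markov's inequality proves the first claim.

(a) Integration along rays from $u$ gives $\int F_u\cdot\nabla\xi=\int\xi\rho-\xi(u)$. Since $\sum_ux_u=0$, the identity follows. The field $f$ is supported in $B(0,R_0)$, so $W\le\int|f|\le\mu(\mathrm{root})$.

For fixed $\tau$ and $|u|\le R_0$, the integrand defining $F_u$ has $L^1$ norm at most $2R_0$. Its derivative in $u$ has $L^1$ norm at most $C/\tau$. For distinct grid points we therefore have

$$\|F_u-F_{u'}\|_1\le C\int_0^1\min\{R_0,|u-u'|/\tau\}\,d\tau\le CL|u-u'| .$$

Averaging over an optimal coupling gives $\int|f|\le CLW$. Now (1) gives the upper bound.

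(b) Put $e=(|\nabla\xi|-1)_+$. Let $\mathcal Me$ be its centred Hardy–Littlewood maximal function, and let $\Omega=\{\mathcal Me\le\varepsilon^{d+1}\}$.

Take distinct $\zeta,\zeta'\in\Omega$ and put $r=|\zeta-\zeta'|$. Let $\tilde\xi$ be the average of $\xi$ over balls of radius $\varepsilon r$. The Poincaré inequality, summed over dyadic radii, gives

$$|\xi-\tilde\xi|\le C\varepsilon r(1+\mathcal Me)\le C\varepsilon r\quad\text{at }\zeta\text{ and }\zeta' .$$

On the segment between the two points,

$$|\nabla\tilde\xi|\le1+(2/\varepsilon)^d\mathcal Me(\zeta)\le1+C\varepsilon .$$

Hence $\xi$ is $(1+C\varepsilon)$-Lipschitz on $\Omega$. Extend $\xi|_\Omega$ to a function $\xi'$ on $\mathbb R^d$ with the same constant. Then $\nabla\xi'=\nabla\xi$ almost everywhere on $\Omega$, and (a) gives

$$\langle x,\xi\rangle\le\langle x,\xi'\rangle+\int_{\Omega^c}|f|(e+C)\le(1+C\varepsilon)W+C\varepsilon^{-d-1}\int|f|\,\mathcal Me .$$

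The function $e$ is constant on leaves and vanishes outside the root. So $\mathcal Me\le C\sum_{j=0}^Le*\kappa_j$ on the root. Move the convolutions onto $|f|$ and take $C_1$ large to obtain (2). ■

**Proof 2 (to Theorem 2)** Fix a leaf $z$. Write $b_j=a_j-a_{j-1}$, and let $U_n$ be the sum of $c_v^2$ over the hats $v\sim z$ of level at most $n$. Then $\sum_{j\le n}|b_j|^2\le CU_n$. Since $a_{j-1}-a_{j-k}$ is a sum of $k-1$ consecutive increments,

$$|a_n|^2=\sum_{k<j\le n}\big(2a_{j-1}\cdot b_j+|b_j|^2\big)\le2\sum_{k<j\le n}a_{j-k}\cdot b_j+CkU_n .$$

For $v\sim z$ of level $j$, put

$$M_v(z)=c_v\,a_{j-k}(\sigma_v)\cdot(\nabla h_v(z)-m_v),$$

and set $M_v=0$ outside $S_v$. This variable has mean zero on $S_v$. By (4),

$$2c_v\,a_{j-k}(\sigma_v)\cdot m_v=\frac{2c_v(y_v-c_v)}\gamma\le\frac{y_v^2-c_v^2}\gamma .$$

Because $Ck\gamma\le1/2$, we obtain at every leaf

$$\gamma|a_n|^2+\tfrac12U_n\le\|y\|_z^2+2\gamma\sum_{\mathrm{level}(v)\le n}M_v .\tag{8}$$

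Taking expectations with $n=L$ proves (5).

For (6), fix $\lambda>0$ and let $M_v'=M_v\mathbf 1\{|a_{j-k}(\sigma_v)|\le\lambda\}$. Then $|M_v'|\le C\lambda|c_v|$, and $M_v'$ still has mean zero on $S_v$. Hoeffding's lemma gives a constant $C'=C'(d)$ such that, for all $\tau>0$,

$$\mathbb E\big[\exp(\tau M_v'-C'\tau^2\lambda^2c_v^2)\mid S_v\big]\le1 .\tag{9}$$

Divide the admissible hats into $2^dk$ classes, by colour and by level modulo $k$. Within a class, the level-$j$ supports are disjoint, and each lies in a cell of level $j-k$. Form the factor that equals the exponential in (9) on each such support and equals $1$ elsewhere. It is constant on level-$j$ cells, and its conditional mean on each level-$(j-k)$ cell is at most $1$.

The successive products of these factors form a nonnegative supermartingale. By its maximal inequality, outside a set of measure $\delta$, for all $n$,

$$\sum M_v'\le C'\tau\lambda^2\sum c_v^2+k/\tau ,$$

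where both sums run over the hats $v\sim z$ of the class with level at most $n$.

Take $\tau=1/(4C'\gamma\lambda^2)$ and add over the classes. Outside a set of measure $2^dk\delta$, for all $n$,

$$2\gamma\sum_{\mathrm{level}(v)\le n}M_v'\le\tfrac12U_n+Ck^2\gamma^2\lambda^2\le\tfrac12U_n+\tfrac14\gamma\lambda^2 .\tag{10}$$

The last step uses the choice of $C_2$.

Suppose that (10) holds at $z$ and that $\|y\|_z\le\sqrt\gamma\,\lambda/2$. If $|a_i(z)|\le\lambda$ for all $i<n$, then $M_v'(z)=M_v(z)$ up to level $n$. In that case (8) and (10) give $|a_n(z)|^2\le\lambda^2/2$. By induction, $|Gy(z)|\le\lambda$.

Apply this to the $O(k)$ powers of two $\lambda$ between $\delta$ and $L^2$. At each leaf use the smallest of them that is at least $2\|y\|_z/\sqrt\gamma$. This proves (6) outside a set of measure $O(k^2\delta)\le L\delta$. ■

**Proof 3 (to Lemma 2)** Apply (6) to the indicator vector of the hats of one level and one colour. A leaf lies in the support of at most one of these hats, so (6) bounds the corresponding $G_v(z)$ by $A+1$. A union bound over levels and colours, together with the favourable shift and (3), shows that the set $\mathcal B$ of leaves that are not good satisfies

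$$\mu(\mathcal B)\le L^C\delta Z .\tag{11}$$

(b) Take an optimal 1-Lipschitz potential that vanishes at the origin. Clip it between $\pm(2R_0-|\zeta|)_+$, which does not change it on the grid. Mollify it at radius $1/\varepsilon$, interpolate at the level-$L$ vertices, and divide by $1+C\varepsilon$.

The mollified function has second derivatives at most $C\varepsilon$, so the result $\xi^*$ is 1-Lipschitz. It is supported in $B(0,3R_0)$. Mollification and interpolation change values by at most $C/\varepsilon$, and $\|x\|_1\le2\varepsilon^2W$. Hence $\langle x,\xi^*\rangle\ge(1-C\varepsilon)W$.

Let $I_j$ denote interpolation at the level-$j$ vertices. Then $I_j\xi^*=0$ for $j\le k$, and $|\nabla I_j\xi^*|\le C$ for all $j$. Also,

$$I_j\xi^*-I_{j-1}\xi^*=\sum_{v\text{ of level }j}c_v^*h_v,\qquad|c_v^*|\le C,$$

where the sum includes inadmissible hats. For admissible $v$ of level $j$, set

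$$y_v^*=c_v^*+\gamma\,\nabla I_{j-k}\xi^*(\sigma_v)\cdot m_v .$$

These numbers are bounded by a constant $R(d)$. On a regular leaf, induction in (4) gives $c_v=c_v^*$ and $a_j=\nabla I_j\xi^*$. So $\bar Gy^*=\nabla\xi^*$ on good leaves, and

$$Z\,\mathbb E[g\cdot\bar Gy^*]\ge\langle x,\xi^*\rangle-\mu(\mathcal B)-C\delta Z\ge(1-C\varepsilon)W .$$

(a) Put $q=(1+\varepsilon)/(1-\varepsilon)$. The choice of $\Theta$ gives $\sum_\theta(\theta\cdot a-1-\varepsilon)_+\ge\frac12(|a|-q)_+$. By (3),

$$ZV(y)\le\sum_{z\notin\mathcal B}\Big(f[z]\cdot Gy(z)-\tfrac12\mu(z)(|Gy(z)|-q)_+\Big)+L^C\delta Z .$$

Including the leaves of $\mathcal B$ changes the sum by at most

$$2\sum_{z\in\mathcal B}\mu(z)|Gy(z)|\le2\big(\mu(\mathcal B)\,Z\,\mathbb E|Gy|^2\big)^{1/2}\le L^C\delta^{1/2}Z,$$

by (5) and (11). The sum over all leaves is at most $q(1+C\varepsilon)W$, by (2) applied to $\xi_y/q$. ■

**Proof 4 (to Theorem 3)** Consider points $X=(w,y)$ with $w_\theta(z)\in[\delta,1]$ and $\|y\|_\infty\le R$. Put

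$$\mathcal L(w,y)=\mathbb E\Big[g\cdot\bar Gy+\sum_\theta w_\theta(1-\theta\cdot\bar Gy)\Big],\qquad\mathcal F=(\nabla_w\mathcal L,-\nabla_y\mathcal L).$$

Let $Y^2=(d+1)LR^2$, so that $\|y\|_z\le Y$. Let $\beta=20A/Y$ and $\alpha=8\beta Y^2=160AY$, and define

$$\mathcal R(X)=\mathbb E\sum_\theta\big(\alpha w_\theta\log(w_\theta/\delta)+\beta w_\theta\|y\|_z^2\big).$$

Then

$$0\le\mathcal R(X)\le2\alpha k\,\mathbb E\sum_\theta w_\theta .\tag{12}$$

*Step 1: a three-point inequality.* Let $X_1,X_2,X_3$ have mean $X^\circ=(w^\circ,y^\circ)$. We claim that

$$2\langle\mathcal F(X_2)-\mathcal F(X_1),X_2-X_3\rangle\le\sum_{i=1}^3\mathcal R(X_i)-3\mathcal R(X^\circ)+\text{negligible}.\tag{13}$$

The second derivative of one summand of $\mathcal R$ in a direction $(\dot w,\dot y)$ is at least

$$\alpha\frac{\dot w^2}w-4\beta Y|\dot w|\,\|\dot y\|_z+2\beta w\|\dot y\|_z^2\ \ge\ \frac\alpha2\frac{\dot w^2}w+\beta w\|\dot y\|_z^2 .$$

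In particular, $\mathcal R$ is strictly convex. Put

$$\|(\dot w,\dot y)\|_\circ^2=\mathbb E\sum_\theta\Big(\alpha\frac{\dot w_\theta^2}{w^\circ_\theta}+\beta w_\theta^\circ\|\dot y\|_z^2\Big).$$

On the first half of the segment from $X^\circ$ to $X_i$ we have $w^\circ/2\le w\le2w^\circ$. Taylor's formula therefore gives

$$\sum_i\mathcal R(X_i)-3\mathcal R(X^\circ)\ge\frac1{16}\sum_i\|X_i-X^\circ\|_\circ^2\ge\frac1{48}\big(\|X_2-X_1\|_\circ^2+\|X_2-X_3\|_\circ^2\big).$$

The inner product in (13) consists of two terms of the form $\pm\mathbb E\sum_\theta\dot w_\theta\,\theta\cdot\bar G\dot y$. Each pairs the $w$-part of one of $X_2-X_1$ and $X_2-X_3$ with the $y$-part of the other. Apply (6) to $\dot y$. The exceptional leaves contribute a negligible amount, because $|\dot w_\theta|\le1$ and $|\bar G\dot y|\le L^C$ everywhere.

By the inequality of arithmetic and geometric means, the left side of (13) is then at most

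$$\frac A{\sqrt{\alpha\beta}}\big(\|X_2-X_1\|_\circ^2+\|X_2-X_3\|_\circ^2\big)+\text{negligible}.$$

Since $\sqrt{\alpha\beta}>48A$, this proves (13).

*Step 2: the iteration.* Start with $\psi_0=\mathcal R$ and let $T=\lceil2\alpha k/\varepsilon\rceil$. For $0\le i<T$, choose $X^i$ minimizing $\psi_i$, and choose $\tilde X^i$ minimizing $\psi_i+2\langle\mathcal F(X^i),\cdot\rangle$. Both minimizations may have negligible error in value. Set

$$\psi_{i+1}(X)=\psi_i(X)+\langle\mathcal F(\tilde X^i),X-\tilde X^i\rangle .$$

Since $\psi_i-\mathcal R$ is affine, (13) holds with $\psi_i$ in place of $\mathcal R$. For every $X$, up to negligible errors,

$$2\langle\mathcal F(\tilde X^i)-\mathcal F(X^i),\tilde X^i-X\rangle\le\psi_i(\tilde X^i)+\psi_i(X)-2\min\psi_i,$$

$$2\langle\mathcal F(X^i),\tilde X^i-X\rangle\le\psi_i(X)-\psi_i(\tilde X^i).$$

Adding these shows that $\min\psi_{i+1}\ge\min\psi_i-\text{negligible}$.

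Let $(\hat w,\hat y)$ be the average of the $\tilde X^i$. The function $\mathcal L$ is affine in each argument. So (12) gives, for every $X=(w,y)$,

$$\mathcal L(\hat w,y)-\mathcal L(w,\hat y)=\frac1T\sum_i\langle\mathcal F(\tilde X^i),\tilde X^i-X\rangle\le\varepsilon\,\mathbb E\sum_\theta w_\theta+\text{negligible}.$$

Take $y=y^*$, for which $\mathcal L(\hat w,y^*)\ge\mathbb E[g\cdot\bar Gy^*]$. Take $w_\theta=1$ where $\theta\cdot\bar G\hat y>1+\varepsilon$, and $w_\theta=\delta$ elsewhere. This yields

$$V(\hat y)\ge\mathbb E[g\cdot\bar Gy^*]-\text{negligible}.$$

By Lemma 2, $ZV(\hat y)\in(1\pm C\varepsilon)W$.

*Step 3: the minimizations.* Up to a constant, each objective in Step 2 has the form

$$\mathcal R(w,y)+\mathbb E\sum_\theta\lambda_\theta w_\theta+\sum_vp(S_v)\lambda_vy_v .$$

Here $\lambda_\theta(z)$ is a sum of at most $T+2$ terms $1-\theta\cdot\bar Gy'(z)$, taken over earlier iterates $(w',y')$. Likewise, $\lambda_v$ is the conditional mean on $S_v$ of a sum of at most $T+2$ terms $(\sum_\theta w'_\theta\theta-g)\cdot\bar G_v$. All these sums are bounded by $L^C$.

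Put $w_v=\mathbb E[\sum_\theta w_\theta\mid S_v]\ge\delta$. The exact minimizer satisfies

$$y_v=\operatorname{clip}_{[-R,R]}\Big(-\frac{\lambda_v}{2\beta w_v}\Big),\qquad w_\theta(z)=\operatorname{clip}_{[\delta,1]}\Big(\delta\,e^{-1-(\lambda_\theta(z)+\beta\|y\|_z^2)/\alpha}\Big).\tag{14}$$

Start from $w\equiv1$ and apply these two formulas alternately. Suppose $\log w$ is uniformly within $\eta$ of its value at the minimizer. Then so is $\log w_v$. Hence $y_v$ is within $R\eta$ of its optimal value, and $y_v^2$ is within $2R^2\eta$. The next $\log w$ is therefore within $2\beta Y^2\eta/\alpha=\eta/4$.

In each alternation, estimate $w_v$ and $\lambda_v$ by one sampling round. Use the empirical means on the cells of $S_v$, weighted by their masses. Take $N=\lceil L^C\delta^{-8}\rceil$. By Hoeffding's inequality, conditionally on the past, each error is at most $\delta^4$ except with probability $e^{-L^2}$. A union bound covers all hats and all rounds.

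These errors move $y_v$ and $\log w$ by at most $L^C\delta^2$. After $k+1$ alternations, the distance to the minimizer in these coordinates is negligible, and so is the error in the objective.

Only the values $y_v$ need to be stored. By (14), every $w_\theta(z)$ can be recomputed from the local data of $z$. Each alternation is thus a legitimate sampling round. One last round estimates $V(\hat y)$ to within $\delta$, and the output is $Z$ times this estimate. The number of rounds is

$$D=2T(k+1)+1=O(\varepsilon^{-1}\sqrt L\,k^3).\qquad■$$

**Proof 5 (to Theorem 1)** For $\Delta$ bounded in terms of $d$, the full histogram suffices. Otherwise, use the construction of Section 4 with $\varepsilon$ divided by a large constant. Its length is $L^2\lceil\Lambda^4\rceil$, which satisfies the stated bound by (7). We show that the decoder can run the algorithm of Theorem 3 with probability $1-o(1)$.

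*Step 1: a model determined by the measurements.* Let $\hat\mu(\sigma)$ be the median absolute value of the Cauchy entries of $J_\sigma(x)$. By a Chernoff bound and a union bound, with probability $1-o(1)$,

$$\hat\mu(\sigma)\in(1\pm1/L)\mu(\sigma)\quad\text{for all cells }\sigma.$$

There are at most $e^{CL}$ Cauchy variables. With probability $1-o(1)$ all of them are at most $e^{O(L)}$ in absolute value. Their absolute values truncated at that level have mean $O(L)$. Markov's inequality then gives, with probability $1-o(1)$,

$$\sum_\sigma\|J_\sigma(x)\|_1\le L^{O(1)}\mu(\mathrm{root}).\tag{15}$$

Below, *rounding at step $\eta$* means rounding up to a translate of $\eta\mathbb Z$. Each rounded number has its own independent, uniformly random translate.

Define $\log_2Z_0$ by rounding $\log_2(2\hat\mu(\mathrm{root}))$ at step $1$. Then $\mu(\mathrm{root})\le Z_0\le8\mu(\mathrm{root})$.

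Put $\eta=2^{-d-1}/L$ and define $p$ from the root downwards. For a child $\sigma'$ of $\sigma$, round $\hat\mu(\sigma')/(Z_0p(\sigma))$ at step $\eta$ and add $\eta$. Call the result $n(\sigma')$, and make $p(\sigma'\mid\sigma)$ proportional to it.

We claim that $\mu(\sigma)\le(1+4/L)^jZ_0p(\sigma)$ at level $j$. If this holds for $\sigma$, then

$$\sum_{\sigma'}n(\sigma')\le(1+2/L)(1+4/L)^j .$$

Since $(1+2/L)/(1-1/L)\le1+4/L$, the claim passes to the children. The same bound gives $p(\sigma'\mid\sigma)\ge\eta/(2e^4)\ge L^{-2}$.

Put $Z=e^4Z_0$, and define $g(z)$ by rounding each coordinate of $f[z]/(Zp(z))$ at step $\delta$. Then $(Z,p,g)$ is a model. It is independent of the exponential variables and of the hashing.

*Step 2: the samples.* Let $\sigma$ be a checkpoint that is not a leaf, and let $\iota$ be a label. Among the descendants $\sigma'$ of $\sigma$ at the next checkpoint level, call the minimizer of $E_{\sigma',\iota}/p(\sigma'\mid\sigma)$ the *$\iota$-successor* of $\sigma$. It has law $p(\cdot\mid\sigma)$, and the minimum is a standard exponential variable.

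With probability $1-o(1)$, all these minima are at most $L^2$. Since $p(\sigma'\mid\sigma)\ge L^{-2\ell}$, every successor then satisfies

$$\omega(\sigma')\,p(\sigma'\mid\sigma)\ge1.\tag{16}$$

Obtain draw $i$ of round $r$ for a cell as follows. Descend according to $p$, with independent coins, to the first checkpoint at or below the cell. Then follow $(r,i)$-successors to a leaf. Given the model, these draws have the independence required of sampling rounds. So Theorem 3 applies.

*Step 3: the part of the tree that is read.* The *defect* of a cell is the number of non-root checkpoints containing it that are not successors for any label. Let $\mathcal V$ be the set of cells of defect at most $2D+2$.

The leaves drawn for the root have defect $0$. Suppose that $v\sim z$ has level $j$. Every cell in $S_v$ shares the ancestors of $z$ down to level $j-k$. Because $k\le\ell$, at most two checkpoint levels lie after level $j-k$ and up to the first checkpoint level that is at least $j$. Hence the level-$j$ cells of $S_v$, and the leaves drawn for them, have defect at most two more than $z$.

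Tracing the output backwards through the $D$ rounds shows that it depends only on $Z$, the values of $p$ and $g$ on $\mathcal V$, and the random choices.

For large $C_3$ we have

$$|\mathcal V|\le\Lambda,\qquad s(\sigma)p(\sigma)\ge\Lambda^{-1}\quad(\sigma\in\mathcal V),\tag{17}$$

and the expectation of every $s(\sigma)$ is at most $\Lambda$. The three bounds are checked as follows.

- A path to a cell of $\mathcal V$ makes at most $\lceil L/\ell\rceil$ choices among at most $DN$ successors, and at most $2D+3$ unrestricted choices among at most $2^{d\ell}$ cells. The positions of the unrestricted choices and the final level contribute a factor of at most $(L+1)2^{\lceil L/\ell\rceil}$.
- By (16), $s(\sigma)p(\sigma)\ge L^{-2\ell(2D+3)}$ on $\mathcal V$.
- The weight $s(\sigma)$ is a product of at most $\lceil L/\ell\rceil$ independent factors, each of mean at most $1+DNL^4$.

*Step 4: exact recovery on $\mathcal V$.* The weights are independent of the measurements. By (15) and Markov's inequality, the hashed vector has $\ell_1$ norm at most $L^{O(1)}\Lambda Z$ with probability $1-o(1)$.

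In one repetition, the bucket of a given coordinate differs from that coordinate by at most $4\Lambda^{-4}$ times this norm, with probability at least $3/4$. Take the median over the $L^2$ repetitions. With probability $1-o(1)$, this recovers every coordinate of every $s(\sigma)J_\sigma(x)$ with error at most

$$L^{O(1)}\Lambda^{-3}Z.\tag{18}$$

The weights do not decrease down the tree. By (17), the measurements of each $\sigma\in\mathcal V$ and of its children are therefore known to within $L^{O(1)}\Lambda^{-2}Zp(\sigma)$. The same holds for $\hat\mu$, because the median is 1-Lipschitz in the maximum norm.

The decoder repeats Step 1 with these approximate measurements. It proceeds level by level and expands only the cells of $\mathcal V$. If all earlier roundings were correct, the next number to be rounded is known to within $L^{O(1)}\Lambda^{-2}$. Its rounding is correct unless the exact number lies that close to its rounding lattice.

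For a child of a level-$j$ cell $\sigma$, the exact number and the event $\sigma\in\mathcal V$ do not depend on the translates used at level $j+1$. The translates used for $g$ and for $Z_0$ are likewise independent of the numbers they round and of whether those numbers are needed. By (17), the expected number of unsafe roundings is at most

$$\Lambda\cdot L^{O(1)}\Lambda^{-2}=o(1).$$

So with probability $1-o(1)$ the decoder recovers $Z$, and the values of $p$ and $g$ on $\mathcal V$, exactly. It then returns the output of Theorem 3, multiplied by $\varepsilon^2$ to undo the dilation. This proves the theorem.

*Precision.* Step 4 tolerates arbitrary additional errors of the size (18) in the buckets. For distinct empirical distributions of at most $n$ points, $Z\ge W\ge n^{-2}$. The entries of $\phi$ may therefore be rounded to multiples of $(n\Delta)^{-O(1)}$. With probability $1-o(1)$ they are all at most $e^{O(L)}$ in absolute value, by the Cauchy tail bound and Markov's inequality for the weights. Hence $O(\log(n\Delta))$ bits per coordinate suffice. ■
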